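\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand*{\A}{\mathcal{A}}
\newcommand*{\B}{\mathcal{B}}
\newcommand*{\HH}{\mathcal{H}}
\newcommand*{\NN}{\mathbb{N}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\T}{\mathbb{T}}
\newcommand*{\U}{\mathrm{U}}
\newcommand*{\ii}{\mathrm{i}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\capa}{cap}
\newcommand*{\inner}[2]{\langle #1,#2\rangle}

\title{Block diagonalization of symmetric powers of matrix algebras in polylogarithmic time per entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\B$ be a matrix $\ast$-algebra of fixed dimension with a given block diagonalization. Gijswijt showed that $\Sym^n(\B)$ can be block diagonalized in time polynomial in $n$. We show that every single entry of a block diagonalization can be computed to $b$ bits in time polynomial in $\log n$ and $b$. The error is measured against the least log-concave majorant of the norms of the blocks. For the Bose--Mesner algebra of the Hamming scheme and the Terwilliger algebra of the binary Hamming scheme we obtain relative error $2^{-b}$, except at sign changes, where the two neighbouring values enter the bound. The running time cannot also be polynomial in $\dim\B$, unless permanents can be computed in polynomial time.
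\end{abstract}

\section{Introduction}
A linear space of complex square matrices that is closed under products and conjugate transposition is called a matrix $\ast$-algebra. It is $\ast$-isomorphic to a direct sum of full matrix algebras, and such an isomorphism is a \emph{block diagonalization}. A semidefinite program with data in the algebra is equivalent to a program on the blocks. To write down this smaller program, one has to know the entries of the blocks. This paper is about the cost of computing one such entry.

For codes of length $n$, the relevant algebras have the following form. Let $\B$ be a matrix $\ast$-algebra with basis $R_1,\ldots,R_s$, and let $\A:=\Sym^n(\B)$ be the algebra of $S_n$-invariant elements of $\B^{\otimes n}$. It has a basis $\{R_\nu\}$ defined by
\begin{equation}\label{basis}
(z_1R_1+\cdots+z_sR_s)^{\otimes n}=\sum_{\nu_1+\cdots+\nu_s=n}z^\nu R_\nu .
\end{equation}
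Schrijver \cite{Schrijver} and Gijswijt, Schrijver and Tanaka \cite{GST} block diagonalized two such algebras to obtain bounds for codes. Gijswijt \cite{Gijswijt} proved that for every fixed $\B$, a block diagonalization of $\A$ can be computed from one of $\B$ in time polynomial in $n$. Another construction is due to Litjens, Polak and Schrijver \cite{LPS}. Recent developments, including the use of Gelfand--Tsetlin bases, can be found in \cite{BP,KZ}.

The position of an entry is specified by only $O(\log n)$ bits, so these running times are exponential in the length of the question. The known formulas are alternating sums whose length is a power of $n$, and whose terms may exceed the total by a factor exponential in $n$. This is already so for $\B=\C^{2\times2}$, where the normalized entries are the Clebsch--Gordan coefficients of $\mathrm{SU}(2)$; see \cite{JF,HS} for their evaluation in time polynomial in $n$. For $\B=\C^{p\times p}$, Schmidhuber and Harrow \cite{SH} recently implemented the corresponding unitary change of basis by a quantum circuit of size polynomial in $\log n$. However, reading off $b$ bits of an entry from such a circuit by amplitude estimation takes about $2^b$ runs.

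In this paper we give a block diagonalization $\psi=\bigoplus_\lambda\psi_\lambda$ of $\A$ and, for fixed $s$, a deterministic algorithm that computes any entry of any block $\psi_\lambda(R_\nu)$ in time polynomial in $\log n$ and $b$ (Theorem~\ref{main}). The error is at most $2^{-b}M_\lambda(\nu)$, where $M_\lambda$ is the least log-concave majorant of the function $\nu\mapsto\|\psi_\lambda(R_\nu)\|$. No restriction is placed on the indices. For the bases used in coding theory, this gives error at most $2^{-b}\|R_\nu\|$, and also absolute error $2^{-b}$ in the unitary normalization. For rational data, taking $b$ polynomial in $n$ recovers the exact entries, so that Gijswijt's polynomial bound is a special case. We know of no earlier bound that is polylogarithmic in $n$ and uniform in the indices, even for $\B=\C^{2\times2}$.

The result is a complexity bound: the exponent depends on $s$ and is far too large for practical use. It does not decide in polylogarithmic time whether an entry is zero.

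The proof replaces the alternating sums by one integral of bounded dimension. The integrand is a product of high powers of a few polynomials. We choose the contour so that the integrand exceeds $M_\lambda(\nu)$ by at most a power of $n$. Cancellation then costs only $O(\log n)$ bits.

Section~\ref{sec:full} treats $\B=\C^{p\times p}$ and Section~\ref{sec:general} the general case. In Section~\ref{sec:examples} we turn to the algebras of the Hamming scheme. There we prove more: even exponentially small entries are found with relative error $2^{-b}$, except at sign changes (Theorems~\ref{kraw} and~\ref{terw}).

\section{Preliminaries}
\subsection{Notation}
Let $\NN:=\{0,1,\ldots\}$, $|a|:=\sum_ia_i$ and $\NN^s_n:=\{\nu\in\NN^s\mid |\nu|=n\}$. We assume $n\geq1$. We write $[z^\nu]F$ for the coefficient of $z^\nu=\prod_iz_i^{\nu_i}$ in $F$, and $r\zeta$ for the coordinatewise product of two arrays $r$ and $\zeta$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For functions, $\|f\|_\infty:=\sup_x\|f(x)\|$. The unitary group is $\U(k)$, and $\T:=\U(1)$. Compact groups carry their Haar probability measure.

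Algorithms are deterministic, and time is counted in bit operations. The precision $b$ is written in unary and all other integers in binary. Thus \emph{polynomial time} means time polynomial in $b$, $\log n$ and the length of the remaining data. Results are returned in the form $\xi2^E$ with $\xi\in\mathbb{Q}(\ii)$ and $E\in\mathbb{Z}$.

\subsection{Representation theory}
Let $\lambda=(\lambda_1\geq\cdots\geq\lambda_k)\in\NN^k$ be a partition, and put $\lambda_{k+1}:=0$. Let $V_\lambda$ be the space of polynomials $f$ on $\C^{k\times k}$ with $f(ZY)=Z_{1,1}^{\lambda_1}\cdots Z_{k,k}^{\lambda_k}f(Y)$ for all lower triangular $Z$. Put $d_\lambda:=\dim V_\lambda$ and
\[
(\rho_\lambda(X)f)(Y):=f(YX),\qquad \inner{f}{f'}:=d_\lambda\int_{\U(k)}f\overline{f'},\qquad v_\lambda:=\prod_{i=1}^k\Delta_i^{\lambda_i-\lambda_{i+1}},
\]
where $\Delta_i$ is the leading principal minor of order $i$. The map $\rho_\lambda$ is multiplicative, and it is a homogeneous polynomial of degree $|\lambda|$. For $\mu\in\NN^{k-1}$ we write $\mu\prec\lambda$ if $\lambda_i\geq\mu_i\geq\lambda_{i+1}$ for all $i<k$. We embed $\U(k-1)$ in $\U(k)$ as the upper left corner. The following facts are classical, see \cite{Zhelobenko,GW}.

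\begin{theorem}\label{classical}
\begin{enumerate}
\item[(i)] The $V_\lambda$ are irreducible, pairwise nonisomorphic $\U(k)$-modules, and $v_\lambda$ is a highest weight vector of weight $\lambda$. We have $d_\lambda\leq(|\lambda|+1)^{k^2}$ and $\sum_{|\lambda|=n}d_\lambda^2=\binom{n+k^2-1}{n}$.
\item[(ii)] We have $\rho_\lambda(X^\ast)=\rho_\lambda(X)^\ast$, $\|v_\lambda\|=1$, and $f(X)=\inner{\rho_\lambda(X)f}{v_\lambda}$ for $f\in V_\lambda$.
\item[(iii)] As a $\U(k-1)$-module, $V_\lambda$ is the orthogonal sum of one copy of each $V_\mu$ with $\mu\prec\lambda$.
\end{enumerate}
\end{theorem}

Part (ii) shows that for $f\in V_\lambda$ and $g,h\in\U(k)$,
\begin{equation}\label{bounded}
|f(g)|\leq\|f\|,\qquad |v_\lambda(gXh^\ast)|\leq\|\rho_\lambda(X)\|.
\end{equation}
It also gives the expansion in coherent states (see \cite{Perelomov}),
\begin{equation}\label{reproduce}
f=d_\lambda\int_{\U(k)}f(g)\,\rho_\lambda(g^\ast)v_\lambda\,dg,
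\end{equation}
since both sides have the same inner product with every $f'\in V_\lambda$. Finally, all weights of $V_\lambda$ are dominated by $\lambda$. So if $X$ has singular values $\sigma_1\geq\cdots\geq\sigma_k$, then
\begin{equation}\label{norm}
\|\rho_\lambda(X)\|=\prod_{i=1}^k\sigma_i^{\lambda_i}=\prod_{i=1}^k\|{\wedge^i}X\|^{\lambda_i-\lambda_{i+1}}.
\end{equation}

\subsection{Semialgebraic functions}
A \emph{formula} is a prenex first-order formula over $\R$, built from sign conditions on integer polynomials in dense encoding. Semialgebraic sets, functions (through their graphs) and algebraic numbers are \emph{given} by formulas. Complex numbers are pairs of real numbers. The number of variables, free or bound, will always be bounded by a constant. We use the following theorem, see \cite{Renegar} and \cite[Chapters 13 and 14]{BPR}.

\begin{theorem}\label{QE}
For a bounded number of variables, the following can be done in polynomial time: eliminating the quantifiers from a formula; deciding whether a given set is nonempty and, if so, finding an algebraic point in it; listing the sign conditions realized by a given family of polynomials.
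\end{theorem}

Hence we may apply any bounded number of arithmetic operations, compositions, suprema and infima to given functions. A given nonzero number $x$ has $\bigl|\log|x|\bigr|$ polynomially bounded, and it can be approximated to $b$ bits in polynomial time.

We will have to integrate $Ae^{\ii\theta}$ for semialgebraic $A$ and $\theta$. Volumes of semialgebraic sets are computed to high precision in \cite{LMS}. As we need growing degrees and exponentially large phases, we include a proof of the version that we use. Subdividing geometrically towards complex singularities is familiar from Yomdin \cite{Yomdin}, and controlling algebraic functions through omitted values from Binyamini and Novikov \cite{BN}.

Let $\HH$ be the set of holomorphic functions on the strip $0<\mathrm{Re}\,u<1$ that omit the values $\pm2$ and map $(0,1)$ into $[-1,1]$.

\begin{lemma}\label{interpolate}
In time polynomial in $b$ one can find rational points $\xi_l\in(0,1)$ and piecewise polynomials $\chi_l$, with rational coefficients and breakpoints, such that $\int_0^1|g-\sum_lg(\xi_l)\chi_l|\leq2^{-b}$ for all $g\in\HH$.
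\end{lemma}
\begin{proof}
By Schottky's theorem, a holomorphic function on a disc that omits $\pm2$ and has modulus at most $1$ at the centre is bounded by an absolute constant $C$ on the concentric disc of half the radius. So Cauchy's estimate gives
\[
|g^{(m)}(u)|/m!\leq C\,(2/\min(u,1-u))^m\qquad(0<u<1).
\]
Divide $[2^{-b-2},1-2^{-b-2}]$ into $O(b)$ intervals with dyadic endpoints, each at most a quarter as long as its distance to $\{0,1\}$. On each of them, Lagrange interpolation in $m$ equally spaced nodes has error at most $C2^{-m}$. Choose $m=O(b)$ so that this is at most $2^{-b-1}$. Let the $\xi_l$ be all the nodes, and the $\chi_l$ their Lagrange polynomials, extended by zero. The two omitted end pieces contribute at most $2^{-b-1}$.
\end{proof}

\begin{lemma}\label{cut}
Fix $k\geq0$. Given a semialgebraic $f:[0,1]^k\times[0,1]\to[-1,1]$, one can find in polynomial time semialgebraic functions $\alpha_j\leq\beta_j$ from $[0,1]^k$ to $[0,1]$ with the following property. For almost every $x$, the intervals $(\alpha_j(x),\beta_j(x))$ are disjoint and have total length $1$, and for each nonempty one, $u\mapsto f(x,(1-u)\alpha_j(x)+u\beta_j(x))$ extends to a member of $\HH$.
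\end{lemma}
\begin{proof}
The graph of $f$ has empty interior. So the product of the nonzero polynomials in a quantifier-free formula for it vanishes on it. Let $P(x,y,w)$ be the squarefree part of this product, with any factors $w\pm2$ removed. Then $P(x,y,f(x,y))=0$ everywhere. Hence $P$ has positive degree in $w$, and
\[
Q(x,y):=P(x,y,2)\,P(x,y,-2)\,\mathrm{Res}_w(P,\partial P/\partial w)
\]
is a nonzero polynomial. Both $P$ and $Q$ can be computed in polynomial time, as the number of variables is bounded.

Let $U$ be the set of $(x,y)\in[0,1]^k\times(0,1)$ such that $f(x,\cdot)$ is continuous at $y$ and $Q(x,y+\ii\eta)\neq0$ for all real $\eta$. For almost every $x$ we have $Q(x,\cdot)\not\equiv0$, and then the fibre of $U$ over $x$ misses only finitely many points of $[0,1]$.

Take a quantifier-free formula for $U$ and close its family of polynomials under $\partial/\partial y$. The sign conditions on this family partition $U$ into polynomially many sets $U_j$. By Thom's lemma \cite{BPR}, the fibre of $U_j$ over $x$ is empty, a point or an open interval. Let $\alpha_j(x)$ and $\beta_j(x)$ be its endpoints, or $0$ if it is empty.

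On the strip $\alpha_j(x)<\mathrm{Re}\,y<\beta_j(x)$, the polynomial $Q(x,\cdot)$ has no zeros. Up to sign, the resultant is the leading coefficient times the discriminant. So on this strip the roots of $P(x,y,\cdot)$ are holomorphic functions of $y$ that never meet and omit $\pm2$. By continuity, $f(x,\cdot)$ equals one of them on the whole interval.
\end{proof}

\begin{proposition}\label{integrate}
Let $K$ be a fixed cube $[0,1]^k$ or a fixed product of unitary groups. Given bounded semialgebraic $A,\theta:K\to\R$, one can compute $\int_KAe^{\ii\theta}$ with error at most $2^{-b}$ in polynomial time.
\end{proposition}
\begin{proof}
First consider $\int_{[0,1]^k}f\,e^{\ii\omega x_1}$, where $|f|\leq1$ and $\omega$ is an integer. We use induction on $k$. Apply Lemma~\ref{cut} to the last variable, apply Lemma~\ref{interpolate} with precision $b+1$, and put
\[
f_{j,l}(x):=(\beta_j(x)-\alpha_j(x))\,f\bigl(x,(1-\xi_l)\alpha_j(x)+\xi_l\beta_j(x)\bigr).
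\]
If $k\geq2$, then for almost every $x$ the integral $\int_0^1f(x,y)\,dy$ is within $2^{-b-1}$ of $\sum_{j,l}f_{j,l}(x)\int_0^1\chi_l$. This leaves polynomially many problems in dimension $k-1$, each of polynomial size and precision.

If $k=1$, then $\alpha_j,\beta_j,f_{j,l}$ are given numbers, and the integral is within $2^{-b-1}$ of
\[
\sum_{j,l}f_{j,l}\,e^{\ii\omega\alpha_j}\int_0^1\chi_l(u)e^{\ii\omega(\beta_j-\alpha_j)u}\,du.
\]
These integrals are evaluated by the exponential series if $|\omega|(\beta_j-\alpha_j)\leq1$, and by repeated partial integration otherwise. Large arguments of the exponential are first reduced modulo $2\pi$. Polynomially many bits suffice throughout.

For general $A$ and $\theta$ on a cube, scale so that $|A|\leq1$, and find an integer $\omega>\|\theta\|_\infty$. Then
\[
e^{\ii\theta(x)}=e^{-\ii\omega}\Bigl(1+2\ii\omega\int_0^1\mathbf{1}_{\{2\omega\tau\leq\theta(x)+\omega\}}\,e^{2\ii\omega\tau}\,d\tau\Bigr)
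\]
reduces the problem to two integrals of the first kind.

Finally, let $Z$ be uniformly distributed in the Frobenius unit ball of $\C^{k\times k}$. The unitary factor in the polar decomposition of $Z$ is Haar distributed, and it is a semialgebraic function of $Z$. This reduces products of unitary groups to cubes.
\end{proof}

We also need three approximations. In time polynomial in $L$ one can construct semialgebraic functions $\Log$, $\Exp$ and $\Arg$ that are within $2^{-L}$ of, respectively, $\log$ on $[2^{-L},2^L]$, $\exp$ on $(-\infty,0]$, and an argument on $\C\setminus\{0\}$. For $\Log$, use a Taylor polynomial around the midpoint of each interval $[2^j,2^{j+1}]$. For $\Exp$, use a Taylor polynomial on $[-L,0]$ and zero below $-L$. For $\Arg$, divide the plane into eight equal sectors and use a Taylor polynomial of $\arctan$ around each bisector. All degrees are $O(L)$, and constant terms are rounded to rationals. We put $\Arg0:=0$.

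\section{The algebra $\Sym^n(\C^{p\times p})$}\label{sec:full}
In this section $p$ is fixed and $\A=\Sym^n(\C^{p\times p})$. If the $R_i$ are the matrix units, then (\ref{basis}) reads $X^{\otimes n}=\sum_DX^DA_D$, where $D$ runs over $\NN^{p\times p}_n$. The $A_D$ are the $0/1$ matrices of the orbits of $S_n$ on pairs of words, as in \cite{Gijswijt}.

\subsection{Block diagonalization of $\Sym^n(\C^{p\times p})$}
We use the Gelfand--Tsetlin basis of $V_\lambda$, in its classical realization by minors \cite{Zhelobenko}. For $i<k$, let $\Delta_i'$ be the minor of a $k\times k$ matrix with rows $1,\ldots,i$ and columns $1,\ldots,i-1,k$. For $\mu\prec\lambda\in\NN^k$ put
\begin{equation}\label{w}
w_{\lambda,\mu}:=\Delta_k^{\lambda_k}\prod_{i=1}^{k-1}\Delta_i^{\mu_i-\lambda_{i+1}}(\Delta_i')^{\lambda_i-\mu_i}.
\end{equation}
This polynomial lies in $V_\lambda$. It has degree $\mu_j$ in column $j$ for $j<k$, and it does not change when a multiple of column $i$ is added to column $j$ for $i<j<k$. So it is a highest weight vector of weight $\mu$ for $\U(k-1)$. Hence there is a unique $\U(k-1)$-equivariant isometry $\iota_{\lambda,\mu}:V_\mu\to V_\lambda$ that maps $v_\mu$ to $\hat w_{\lambda,\mu}:=w_{\lambda,\mu}/\|w_{\lambda,\mu}\|$. For $k=1$ we have $\hat w_{\lambda,\emptyset}=v_\lambda$.

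A semistandard tableau $T$ of shape $\lambda\in\NN^p$ with entries at most $p$ is encoded as a chain $\emptyset=T^0\prec T^1\prec\cdots\prec T^p=\lambda$, where $T^k$ is the shape filled by $1,\ldots,k$. This takes $O(\log n)$ bits. By Theorem~\ref{classical}(iii), the vectors
\[
u_T:=\iota_{T^p,T^{p-1}}\cdots\iota_{T^2,T^1}v_{T^1}
\]
form an orthonormal basis of $V_\lambda$. We regard $\rho_\lambda(X)$ as the matrix with entries $\rho_\lambda(X)_{S,T}=\inner{\rho_\lambda(X)u_T}{u_S}$.

\begin{proposition}\label{iso}
For partitions $\lambda\in\NN^p_n$, define linear maps on $\A$ by $\psi_\lambda(A_D):=[X^D]\rho_\lambda(X)$. Then $\psi:=\bigoplus_\lambda\psi_\lambda$ is a block diagonalization of $\A$.
\end{proposition}
\begin{proof}
We have $\psi_\lambda(X^{\otimes n})=\rho_\lambda(X)$. The matrices $X^{\otimes n}$ span $\A$ and are closed under products and adjoints, so $\psi$ is a $\ast$-homomorphism. It maps onto $\bigoplus_\lambda\C^{d_\lambda\times d_\lambda}$, because the $V_\lambda$ are irreducible and pairwise nonisomorphic. The dimensions agree by Theorem~\ref{classical}(i).
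\end{proof}

Let $K_p:=\U(1)\times\cdots\times\U(p)$. For $g=(g_1,\ldots,g_p)\in K_p$, with $g_0:=1$, define
\[
W_T(g):=\prod_{k=1}^pd_{T^k}\,\hat w_{T^k,T^{k-1}}(g_kg_{k-1}^\ast).
\]
By (\ref{bounded}), we have $\|W_T\|_\infty\leq(n+1)^{p^3}$ whenever $|\lambda|\leq n$.

\begin{proposition}\label{formula}
For tableaux $S,T$ of shape $\lambda$ and $X\in\C^{p\times p}$, put
\[
\Phi_{S,T}(X;g,h):=\overline{W_S(g)}\,v_\lambda(g_pXh_p^\ast)\,W_T(h)\qquad(g,h\in K_p).
\]
Then
\[
\rho_\lambda(X)_{S,T}=\int_{K_p\times K_p}\Phi_{S,T}(X;g,h)\,dg\,dh,\qquad|\Phi_{S,T}(X;g,h)|\leq(n+1)^{2p^3}\|\rho_\lambda(X)\|.
\]
\end{proposition}
\begin{proof}
We show by induction on $p$ that
\begin{equation}\label{uT}
u_T=\int_{K_p}W_T(h)\,\rho_\lambda(h_p^\ast)v_\lambda\,dh.
\end{equation}
For $p=1$ this is (\ref{reproduce}). For $p>1$, let $T'$ be the chain $T$ without its last member, and let $\mu:=T^{p-1}$. Applying $\iota_{\lambda,\mu}$ to the formula for $u_{T'}$ gives
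\[
u_T=\int_{K_{p-1}}W_{T'}(h)\,\rho_\lambda(h_{p-1}^\ast)\hat w_{\lambda,\mu}\,dh.
\]
Now apply (\ref{reproduce}) to $f=\rho_\lambda(h_{p-1}^\ast)\hat w_{\lambda,\mu}$, for which $f(h_p)=\hat w_{\lambda,\mu}(h_ph_{p-1}^\ast)$. This proves (\ref{uT}).

The identity follows by inserting (\ref{uT}) for both $u_T$ and $u_S$, since $\inner{\rho_\lambda(Xh_p^\ast)v_\lambda}{\rho_\lambda(g_p^\ast)v_\lambda}=v_\lambda(g_pXh_p^\ast)$. The inequality follows from (\ref{bounded}).
\end{proof}

\subsection{Computing $\psi$}
Fix a product $K$ of unitary groups and positive integers $m,d$. A \emph{factor} is a matrix-valued function on $K$, not identically zero, of order at most $d$, whose entries are polynomials of degree at most $d$ in the real coordinates. We want to take the logarithm of a product of powers of factors. The next lemma allows us to stay away from their zeros.

\begin{lemma}\label{floor}
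There is an integer $c=c(K,m,d)$ with the following property. For all factors $f_1,\ldots,f_m$ and all $a\in\NN^m$, the number $\delta:=(2+|a|)^{-c}$ satisfies
\[
\max_{x\in K}\prod_j\max\bigl(\|f_j(x)\|,\delta\|f_j\|_\infty\bigr)^{a_j}\leq2\max_{x\in K}\prod_j\|f_j(x)\|^{a_j}.
\]
\end{lemma}
\begin{proof}
We may assume that $\|f_j\|_\infty=1$. Parametrize $K$ by Euler angles, so that the $f_j$ become trigonometric polynomials of bounded degree in a bounded number of variables.

Let $J\subseteq\{1,\ldots,m\}$ and $G:=\bigotimes_{j\in J}f_j^{\otimes a_j}$. This is a trigonometric polynomial of degree $O(|a|)$. By Bernstein's inequality, its partial derivatives have norm $O(|a|)\|G\|_\infty$. So $\|G\|\geq\frac12\|G\|_\infty$ on some cube of side $\eta\leq1$, where $1/\eta=O(2+|a|)$.

Choose unit vectors $y_j,y_j'$ such that $q_j:=y_j^\ast f_jy_j'$ has $\|q_j\|_\infty=1$, and let $q:=q_1\cdots q_m$. A product of nonzero trigonometric polynomials is nonzero. By compactness, $\|q\|_\infty$ is therefore at least a positive constant. Interpolating $q$ on an equally spaced grid of bounded size in the cube shows that $\|q\|_\infty\leq(2/\eta)^{O(1)}|q(x)|$ for some grid point $x$. If $c$ is large enough, then $|q(x)|\geq\delta$, and hence $\|f_j(x)\|\geq\delta$ for every $j$. Thus
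\[
\prod_j\|f_j(x)\|^{a_j}\geq\tfrac12\|G\|_\infty\prod_{j\notin J}\delta^{a_j}.
\]
Taking the maximum over $J$ proves the lemma.
\end{proof}

A \emph{power product} is a function $F=\gamma f_1^{a_1}\cdots f_m^{a_m}$ on $K$. Here the $f_j$ are scalar factors with given algebraic coefficients, the $a_j\in\NN$ are written in binary, and $\gamma>0$ is a number whose logarithm can be computed to within $2^{-b}$ in polynomial time.

\begin{proposition}\label{power}
For a power product $F$, the numbers $\log\|F\|_\infty$ and $\int_KF/\|F\|_\infty$ can be computed with error at most $2^{-b}$ in polynomial time. Hence $\int_KF$ can be computed with error at most $2^{-b}\|F\|_\infty$ in polynomial time.
\end{proposition}
\begin{proof}
The numbers $\|f_j\|_\infty$ can be found by Theorem~\ref{QE}. So we may assume that $\gamma=1$, $\|f_j\|_\infty=1$ and $a_j\geq1$. Take $\delta$ from Lemma~\ref{floor}, let $\epsilon:=2^{-b-3}$, and put
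\[
\ell:=\sum_ja_j\log\max(|f_j|,\epsilon\delta).
\]
Where all $|f_j|\geq\epsilon\delta$, we have $e^\ell=|F|$. At all other points,
\[
|F|\leq e^\ell\leq\epsilon\prod_j\max(|f_j|,\delta)^{a_j}\leq2\epsilon\|F\|_\infty.
\]
So $\max\ell=\log\|F\|_\infty$, and $e^{\ell-\max\ell}$ is everywhere within $2\epsilon$ of $|F|/\|F\|_\infty$.

Define $\tilde\ell$ like $\ell$, with $\Log$ in place of $\log$, and put
\[
A:=\Exp(\tilde\ell-\sup\tilde\ell),\qquad\theta:=\sum_ja_j\Arg f_j.
\]
The errors in $\tilde\ell$ and $\theta$ are at most $|a|2^{-L}$. So for a suitable $L=O(b+\log(2+|a|))$, the number $\sup\tilde\ell$ is within $\epsilon$ of $\log\|F\|_\infty$, and $Ae^{\ii\theta}$ is everywhere within $4\epsilon$ of $F/\|F\|_\infty$. Formulas for $\sup\tilde\ell$, $A$ and $\theta$ can be found in polynomial time. Now apply Proposition~\ref{integrate}.
\end{proof}

\begin{lemma}\label{Phi}
Fix $s$. Let $X:\C^s\to\C^{p\times p}$ be a given surjective linear map. Then $(\zeta,g,h)\mapsto\Phi_{S,T}(X(\zeta);g,h)$ is a power product on $\T^s\times K_p\times K_p$.
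\end{lemma}
\begin{proof}
Up to a positive constant, the function is a product of powers of a bounded number of minors and their conjugates. None of them vanishes identically. This is clear for those in $W_S$ and $W_T$. For the others, note that $X(\zeta)$ is invertible for some $\zeta\in\T^s$, and that $g_pX(\zeta)h_p^\ast$ can then be made diagonal.

The constant involves the dimensions $d_{S^k},d_{T^k}$, which are given by Weyl's formula, and the norms of polynomials $w=w_{\lambda,\mu}$. By (\ref{w}), $F:=w\overline w$ is a power product on $\U(k)$. By (\ref{bounded}), $\|F\|_\infty\leq\|w\|^2=d_\lambda\int F$. So Proposition~\ref{power}, with $O(\log(n+1))$ additional bits, gives $\log\|w\|$ to within $2^{-b}$.
\end{proof}

\begin{theorem}\label{full}
Given $D$, tableaux $S,T$ of shape $\lambda$, and a $p\times p$ array $r$ of positive algebraic numbers, the entry $\psi_\lambda(A_D)_{S,T}$ can be computed in polynomial time with error at most
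\[
2^{-b}\,r^{-D}\max_{\zeta\in\T^{p\times p}}\|\rho_\lambda(r\zeta)\|.
\]
\end{theorem}
\begin{proof}
By Cauchy's formula and Proposition~\ref{formula}, the entry is the integral of $r^{-D}\overline\zeta^D\Phi_{S,T}(r\zeta;g,h)$ over $\T^{p\times p}\times K_p\times K_p$. This is a power product by Lemma~\ref{Phi}. Apply Proposition~\ref{power} with $b+\lceil2p^3\log_2(n+1)\rceil$ bits, and use the inequality in Proposition~\ref{formula}.
\end{proof}

\section{The general case}\label{sec:general}
Let $\B$ have basis $R_1,\ldots,R_s$ and block diagonalization $\phi=\bigoplus_{j=1}^t\phi_j$, where $\phi_j:\B\to\C^{p_j\times p_j}$. Thus $s=\sum_jp_j^2$. The algebra is given by the matrices $\phi_j(R_i)$, whose entries are algebraic numbers. Put $X_j(z):=\sum_iz_i\phi_j(R_i)$.

From now on, $\lambda$ denotes a tuple of partitions $\lambda(j)\in\NN^{p_j}$ with $\sum_j|\lambda(j)|=n$, and $S,T$ denote tuples of tableaux of these shapes. Define linear maps $\psi_\lambda$ on $\A=\Sym^n(\B)$ by
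\begin{equation}\label{psi}
\sum_{\nu\in\NN^s_n}z^\nu\psi_\lambda(R_\nu)=\Psi_\lambda(z):=\bigotimes_{j=1}^t\rho_{\lambda(j)}(X_j(z)).
\end{equation}
Then $\psi:=\bigoplus_\lambda\psi_\lambda$ is a block diagonalization. Indeed, $\psi_\lambda(B^{\otimes n})=\bigotimes_j\rho_{\lambda(j)}(\phi_j(B))$ for $B\in\B$. So the proof of Proposition~\ref{iso} applies, with the group $\prod_j\U(p_j)$ and the identity
\[
\sum_{n_1+\cdots+n_t=n}\ \prod_j\binom{n_j+p_j^2-1}{n_j}=\binom{n+s-1}{n}.
\]
Up to the choice of an orthonormal basis in each block, $\psi$ is the map of \cite{Gijswijt}.

We measure errors against
\begin{equation}\label{M}
M_\lambda(\nu):=\inf_{r\in\R_{>0}^s}\ \max_{\nu'\in\NN^s_n}r^{\nu'-\nu}\|\psi_\lambda(R_{\nu'})\|.
\end{equation}
By linear programming duality, $M_\lambda(\nu)$ is the maximum of $\prod_{\nu'}\|\psi_\lambda(R_{\nu'})\|^{\pi(\nu')}$ over all probability distributions $\pi$ on $\NN_n^s$ with mean $\nu$. So $M_\lambda$ is the least log-concave function on the convex hull of $\NN^s_n$ that majorizes the norms $\|\psi_\lambda(R_\nu)\|$. It depends only on the block $\lambda$, however small that block is compared with the others.

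To reach this accuracy we need nearly optimal radii in Cauchy's formula. The optimum may lie at infinity, so we must show that radii of polynomial bit size suffice. For a related bound, for polynomials with nonnegative coefficients, see \cite{SV}.

\begin{lemma}\label{radii}
Fix $s,m,d$. Let $f_1,\ldots,f_m$ be given nonzero matrix polynomials in $z\in\C^s$, of order and degree at most $d$. Let $a\in\NN^m\setminus\{0\}$ and $\nu\in\NN^s$ be given, and put
\[
H(r):=r^{-\nu}\max_{\zeta\in\T^s}\prod_j\|f_j(r\zeta)\|^{a_j}\qquad(r\in\R^s_{>0}).
\]
In polynomial time one can either establish that $\inf H=0$, or find an algebraic $r$ with $H(r)\leq2e^4\inf H$.
\end{lemma}
\begin{proof}
Write $f_j=\sum_{\alpha\in E_j}C_{j,\alpha}z^\alpha$ with all $C_{j,\alpha}\neq0$. Find an integer $\kappa$ of polynomial bit size with $\|C_{j,\alpha}\|\geq1/\kappa$ and $\sum_\alpha\|C_{j,\alpha}\|\leq\kappa$ throughout. For $y\in\R^s$ and $\zeta\in\T^s$ put
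\[
\ell_j(y):=\max_{\alpha\in E_j}\alpha\cdot y,\qquad\ell(y):=\sum_ja_j\ell_j(y)-\nu\cdot y,\qquad f_{j,y}(\zeta):=e^{-\ell_j(y)}f_j(e^y\zeta).
\]
Then $1/\kappa\leq\|f_{j,y}\|_\infty\leq\kappa$, where the lower bound is Cauchy's estimate. Moreover,
\[
H(e^y)=e^{\ell(y)}G(y),\qquad\text{where }G(y):=\max_\zeta\prod_j\|f_{j,y}(\zeta)\|^{a_j}\leq\kappa^{|a|}.
\]
We can test whether $\ell(y)<0$ for some $y$. If so, the large multiples of $y$ show that $\inf H=0$. So assume that $\ell\geq0$.

Take $\delta$ from Lemma~\ref{floor} for $K=\T^s$, and let $L:=\lceil\log_2(\kappa^2|a|/\delta)\rceil$. We claim that for every $y$ there is a $y'$ with
\begin{equation}\label{box}
\max_i|y_i'|\leq s!\,d^sL,\qquad H(e^{y'})\leq2e\,H(e^y).
\end{equation}
Let $Y$ be the polyhedron of all $y'$ such that, for every $\beta\in\{-d,\ldots,d\}^s$,
\[
\beta\cdot y'=\beta\cdot y\quad\text{if }|\beta\cdot y|\leq L,\qquad\beta\cdot y'\geq L\quad\text{if }\beta\cdot y>L.
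\]
It contains $y$. It contains no line, since each coordinate is bounded on at least one side. If $\alpha_j\in E_j$ attains $\ell_j(y)$, then it attains $\ell_j(y')$ for all $y'\in Y$, as one sees by taking $\beta=\alpha_j-\alpha$. So $\ell$ is linear and nonnegative on $Y$, and it is minimized at a vertex $y'$. Cramer's rule gives the first inequality in (\ref{box}).

The coefficient of $\zeta^\alpha$ in $f_{j,y}$ is $e^{-(\alpha_j-\alpha)\cdot y}C_{j,\alpha}$, and likewise for $y'$. The two exponentials are either equal or both at most $e^{-L}$. Hence
\[
\|f_{j,y'}-f_{j,y}\|_\infty\leq\kappa e^{-L}\leq\delta\|f_{j,y}\|_\infty/|a|,
\]
and therefore
\[
\|f_{j,y'}(\zeta)\|\leq(1+1/|a|)\max\bigl(\|f_{j,y}(\zeta)\|,\delta\|f_{j,y}\|_\infty\bigr).
\]
Lemma~\ref{floor} gives $G(y')\leq2e\,G(y)$. As $\ell(y')\leq\ell(y)$, the claim follows.

Let $B:=3^{s!d^sL}$. On the box $[1/B,B]^s$ consider the semialgebraic function
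\[
\tilde H(r):=\sup_\zeta\sum_ja_j\Log\max\bigl(\|f_j(r\zeta)\|,\,\delta\max_{\zeta'}\|f_j(r\zeta')\|\bigr)-\sum_i\nu_i\Log r_i.
\]
All arguments of $\Log$ lie between $\delta/(\kappa B^d)$ and $\kappa B^d$. By Lemma~\ref{floor}, a polynomial precision in $\Log$ ensures that $|\tilde H-\log H|\leq1$ on the box. By Theorem~\ref{QE} we can find an algebraic $r$ in the box with $\tilde H(r)\leq\inf\tilde H+1$. Then $H(r)$ is at most $e^3$ times the infimum of $H$ on the box, and (\ref{box}) finishes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every fixed $s$ there is a deterministic algorithm with the following property. Given the matrices $\phi_j(R_i)$ of an $s$-dimensional matrix $\ast$-algebra $\B$, indices $\nu\in\NN^s_n$ and $\lambda,S,T$, and a precision $b$, it computes the entry $\psi_\lambda(R_\nu)_{S,T}$ of the block diagonalization (\ref{psi}) of $\Sym^n(\B)$ with error at most $2^{-b}M_\lambda(\nu)$. Its running time is polynomial in $\log n$, $b$ and the bit size of the $\phi_j(R_i)$.
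\end{theorem}
\begin{proof}
There are finitely many possibilities for $p_1,\ldots,p_t$, so we may fix them. Put $H(r):=r^{-\nu}\max_\zeta\|\Psi_\lambda(r\zeta)\|$. Cauchy's estimate and the triangle inequality give
\[
\|\psi_\lambda(R_\nu)\|\leq\inf H\leq(n+1)^sM_\lambda(\nu).
\]
By (\ref{norm}), $H$ has the form required in Lemma~\ref{radii}, with the matrix polynomials $\wedge^iX_j(z)$. These are nonzero because each $X_j$ is surjective. If the lemma reports $\inf H=0$, we return $0$. Otherwise it gives an $r$ with $H(r)\leq2e^4(n+1)^sM_\lambda(\nu)$.

By Cauchy's formula and Proposition~\ref{formula}, the entry is the integral of
\[
F:=r^{-\nu}\,\overline\zeta^\nu\prod_{j=1}^t\Phi_{S(j),T(j)}\bigl(X_j(r\zeta);g(j),h(j)\bigr)
\]
over $\T^s\times\prod_j(K_{p_j}\times K_{p_j})$. The same proposition shows that $\|F\|_\infty\leq(n+1)^{2\sum_jp_j^3}H(r)$. By Lemma~\ref{Phi}, $F$ is a power product. So it suffices to apply Proposition~\ref{power} with $b+O(\log(n+1))$ bits.
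\end{proof}

We compare $M_\lambda(\nu)$ with the two usual normalizations. Let $m_\lambda$ be the multiplicity of $\psi_\lambda$ in the defining representation of $\A$, so that $\|A\|_F^2=\sum_\lambda m_\lambda\|\psi_\lambda(A)\|_F^2$.

\begin{proposition}\label{compare}
\begin{enumerate}
\item[(i)] If the $R_i$ are pairwise orthogonal for the trace product, then $M_\lambda(\nu)\leq\|R_\nu\|_F/\sqrt{m_\lambda}$.
\item[(ii)] If the $R_i$ are the adjacency matrices of a coherent configuration, for instance of the orbits of a permutation group on pairs, then moreover $M_\lambda(\nu)\leq(n+1)^s\|R_\nu\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The right-hand side majorizes $\|\psi_\lambda(R_\nu)\|$. It extends to a log-concave function, because $\|R_\nu\|_F^2=n!\prod_i\bigl(\|R_i\|_F^{2\nu_i}/\Gamma(\nu_i+1)\bigr)$.

(ii) Each $R_i$ is supported on a product of two fibres of the configuration, where it has constant row sum $k_i$ and constant column sum. Partition $\{1,\ldots,s\}$ into classes $I$ according to the row fibre. Then $R_\nu$ is a $0/1$ matrix, and each of its nonzero rows has sum
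\[
k(\nu):=\prod_ik_i^{\nu_i}\cdot\prod_I\frac{(\sum_{i\in I}\nu_i)!}{\prod_{i\in I}\nu_i!}.
\]
Its nonzero columns have a common sum $k'(\nu)$ of the same form. Hence
\[
\|\psi_\lambda(R_\nu)\|\leq\|R_\nu\|=\sqrt{k(\nu)k'(\nu)}.
\]
Replace each multinomial coefficient $|x|!/\prod_{i\in I}x_i!$ by $|x|^{|x|}/\prod_{i\in I}x_i^{x_i}$. The latter is log-concave on $\R^I_{\geq0}$. By the usual entropy bounds, it is larger by a factor between $1$ and $(n+1)^{|I|}$. This gives a log-concave majorant that is at most $(n+1)^s\|R_\nu\|$.
\end{proof}

In case (i), the numbers $\sqrt{m_\lambda}\,\psi_\lambda(R_\nu)_{S,T}/\|R_\nu\|_F$ form a unitary matrix of order at most $(n+1)^s$, and our error in each of them is at most $2^{-b}$. So with $\lceil s\log_2(n+1)\rceil$ additional bits, the computed entries define a linear map $\tilde\psi$ with $\|\psi^{-1}\tilde\psi(A)-A\|_F\leq2^{-b}\|A\|_F$ for all $A\in\A$.

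\begin{remark}\upshape
Suppose that the $\phi_j(R_i)$ are rational. By Schur's lemma, the inner product on $V_\lambda$ is proportional to the invariant one in which the monomials $Y^D$ are orthogonal with squared norm $\prod D_{i,j}!$. The factor is rational, since $\|v_\lambda\|=1$. The map $\|w_{\lambda,\mu}\|\iota_{\lambda,\mu}$ is the unique $\mathfrak{gl}_{k-1}$-equivariant map with $v_\mu\mapsto w_{\lambda,\mu}$, so it solves a rational linear system of size polynomial in $n$. Hence every entry of $\psi_\lambda(R_\nu)$ is real, and its square is a rational number of bit size polynomial in $n$ and the data. Taking $r=(1,\ldots,1)$ in (\ref{M}) bounds $\log M_\lambda(\nu)$ from above by such a polynomial as well. So Theorem~\ref{main}, with $b$ polynomial in $n$ and followed by continued fraction rounding, gives all of $\psi$ exactly. This is the polynomial bound of \cite{Gijswijt}.
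\end{remark}

Exact entries can have $\Omega(n)$ digits, so some approximation in Theorem~\ref{main} is unavoidable. The restriction on $s$ is needed too.

\begin{proposition}
If Theorem~\ref{main} held with a running time that is also polynomial in $s$, then $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$.
\end{proposition}
\begin{proof}
Let $Z\in\NN^{s\times s}$ be invertible. Let $\B$ be the algebra of diagonal $s\times s$ matrices, with the basis given by $\phi_j(R_i)=Z_{j,i}$. Take $n=s$, $\nu=(1,\ldots,1)$ and $\lambda(j)=(1)$ for all $j$. Then $\Psi_\lambda(z)=\prod_j\sum_iZ_{j,i}z_i$. So $\psi_\lambda(R_\nu)=\mathrm{per}\,Z$ and $M_\lambda(\nu)\leq\prod_j\sum_iZ_{j,i}$, and polynomially many bits determine $\mathrm{per}\,Z$. For an arbitrary $0/1$ matrix $Z$, interpolate $\mathrm{per}(Z+xI)$ from $x=s+1,\ldots,2s+1$. Computing the permanent of a $0/1$ matrix is $\#\mathrm{P}$-hard \cite{Valiant}.
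\end{proof}

\section{Examples from coding theory}\label{sec:examples}
For the Hamming scheme, the error can be bounded in terms of the entry itself and its two neighbours. For a polynomial $P=\sum_kc_kz^k$ (with $c_{-1}:=0$) put
\[
\capa_k(P):=\inf_{r>0}r^{-k}\max_{|z|=r}|P(z)|.
\]
The next lemma is an analogue, for coefficients of arbitrary sign, of the capacity bounds of Gurvits \cite{Gurvits}. We follow his idea of tracking capacity under differentiation. The last step is an estimate of the kind used by Sz\'asz \cite{Szasz}.

\begin{lemma}\label{capacity}
Let $P\neq0$ and $k\geq0$.
\begin{enumerate}
\item[(i)] If all roots of $P$ are real, then $\capa_k(P)\leq26(k+1)^2\max\bigl(|c_k|,\sqrt{|c_{k-1}c_{k+1}|}\bigr)$.
\item[(ii)] If all roots of $P$ lie in a closed sector with vertex $0$ and angle $\pi-\epsilon$, where $0<\epsilon\leq1$, then $\capa_k(P)\leq26(k+1)^2|c_k|/\epsilon$.
\end{enumerate}
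\end{lemma}
\begin{proof}
For $k=0$ let $r\to0$, and for $k>\deg P$ let $r\to\infty$. So assume $1\leq k\leq\deg P$. Let $z_i$ be the roots of $P$, and put $N(r):=\max_{|z|=r}|P(z)|$. The function
\[
\sum_i\log\bigl(\sigma-2\,\mathrm{Re}(z\overline{z_i})+|z_i|^2\bigr)
\]
is concave on the convex set $\{(z,\sigma)\mid |z|^2\leq\sigma\}$. For $\sigma=|z|^2$ it equals $2\log|P(z)|$ up to an additive constant. In both cases the roots lie in a closed half-plane with $0$ on its boundary. So there is a direction in which $z$ can be moved without decreasing any term, and for fixed $\sigma$ the maximum is attained with $|z|^2=\sigma$. Hence $\log N(r)$ is a concave function of $r^2$.

Fix $r$, let $N'$ be the right derivative of $N$, and put $\kappa:=rN'(r)/N(r)>0$. Concavity gives $N(r\sqrt\sigma)\leq N(r)e^{\kappa(\sigma-1)/2}$ for all $\sigma>0$. With $\sigma=k/\kappa$ we find
\[
\capa_k(P)\leq r^{-k}N(r)\,(\kappa/k)^{k/2}e^{(k-\kappa)/2}.
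\]
Since $\max_{|z|=r}|P'(z)|\geq N'(r)$, it follows that
\[
r^{1-k}\max_{|z|=r}|P'(z)|\geq\kappa\,(k/\kappa)^{k/2}e^{(\kappa-k)/2}\capa_k(P).
\]
For $k\geq3$ the factor on the right is smallest at $\kappa=k-2$, where it is at least $k-2$. For $k=2$ it is at least $2/e>\frac12$. Thus $\capa_{k-1}(P')\geq\max(k-2,\frac12)\capa_k(P)$ for $k\geq2$. By the Gauss--Lucas theorem, the hypotheses pass to $P'$. So $Q:=P^{(k-1)}/k!$ satisfies
\[
\capa_k(P)\leq2k^2\capa_1(Q).
\]

Write $Q=q_0+q_1z+q_2z^2+\cdots$. Then $q_1=c_k$ and $|q_0q_2|\leq|c_{k-1}c_{k+1}|$. If $q_0=0$, then $\capa_1(Q)\leq|q_1|$ and we are done. Otherwise, write $Q=q_0\prod_i(1+t_iz)$.

In case (i) the $t_i$ are real, with $\sum t_i=q_1/q_0$ and $0<\sum t_i^2=(q_1^2-2q_0q_2)/q_0^2$. Let $\mu:=\max(|q_1|,\sqrt{|q_0q_2|})>0$. As $|1+t_iz|\leq\exp(t_i\mathrm{Re}\,z+\frac12t_i^2|z|^2)$, we have $|Q(z)|\leq e^{5/2}|q_0|$ for $|z|=|q_0|/\mu$. So $\capa_1(Q)\leq13\mu$.

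In case (ii) the $t_i$ lie in a sector of angle $\pi-\epsilon$, so $|q_1/q_0|\geq\sin(\epsilon/2)\sum|t_i|$. The radius $1/\sum|t_i|$ gives $\capa_1(Q)\leq e|q_0|\sum|t_i|\leq9|q_1|/\epsilon$.
\end{proof}

\subsection*{Bose--Mesner algebra of the Hamming scheme}
Let $\B\subseteq\C^{q\times q}$, $q\geq2$, have basis $R_1=I$ and $R_2=J-I$, where $J$ is the all-one matrix. Then $X_1(z)=z_1+(q-1)z_2$ and $X_2(z)=z_1-z_2$. For $\lambda=((n-x),(x))$ and $\nu=(n-k,k)$, the number $\psi_\lambda(R_\nu)$ is the Krawtchouk value
\[
K_k(x)=[z^k]P(z),\qquad P(z):=(1+(q-1)z)^{n-x}(1-z)^x.
\]

\begin{theorem}\label{kraw}
For integers $0\leq k,x\leq n$, the value $K_k(x)$ can be computed in time polynomial in $\log n$, $\log q$ and $b$ with error at most
\[
2^{-b}\max\Bigl(|K_k(x)|,\sqrt{|K_{k-1}(x)K_{k+1}(x)|}\Bigr).
\]
In particular, the relative error is at most $2^{-b}$ unless $K_{k-1}(x)K_{k+1}(x)<0$.
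\end{theorem}
\begin{proof}
Cauchy's estimate gives $M_\lambda(\nu)\leq\capa_k(P)$. Combine Theorem~\ref{main} with Lemma~\ref{capacity}(i). The last statement follows from Newton's inequality $c_k^2\geq c_{k-1}c_{k+1}$ for real polynomials with only real roots.
\end{proof}

\subsection*{Terwilliger algebra of the binary Hamming scheme}
Let $\B=\C^{2\times2}$ and $\lambda=(n-k,k)$. The tableaux are given by $T^1=(n-i)$ with $k\leq i\leq n-k$, and
\[
u_T(Y)=\tbinom{n-2k}{i-k}^{1/2}(\det Y)^k\,Y_{1,1}^{n-k-i}\,Y_{1,2}^{i-k}.
\]
Let $A_{i,j}^t:=A_D$, where $D_{2,2}=t$, $D_{2,1}=i-t$ and $D_{1,2}=j-t$. Expanding $u_T(YX)$ shows that $\psi_\lambda(A^t_{i,j})$ vanishes outside position $(i,j)$. There it equals $\binom{n-2k}{i-k}^{-1/2}\binom{n-2k}{j-k}^{-1/2}\beta_{i,j,k}^t$, where
\[
\beta^t_{i,j,k}=\tbinom{n-2k}{j-k}\,[z^tu^{i-k}]\,G(z,u),\qquad G(z,u):=(z-1)^k(1+u)^{n-k-j}(1+zu)^{j-k}.
\]
These are the coefficients of \cite{Schrijver,Gijswijt}. The binomial factors can be computed with relative error $2^{-b}$ by Theorem~\ref{kraw}, with $q=2$ and $x=0$.

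\begin{theorem}\label{terw}
The number $\beta^t_{i,j,k}$ can be computed in time polynomial in $\log n$ and $b$ with error at most
\[
2^{-b}\max\Bigl(|\beta^t_{i,j,k}|,\sqrt{|\beta^{t-1}_{i,j,k}\beta^{t+1}_{i,j,k}|}\Bigr).
\]
In particular, the relative error is at most $2^{-b}$ unless $\beta^{t-1}_{i,j,k}\beta^{t+1}_{i,j,k}<0$.
\end{theorem}
\begin{proof}
Put $l:=i-k$ and $P(z):=[u^l]G(z,u)=\sum_tc_tz^t$. Let
\[
H(r,r'):=r^{-t}(r')^{-l}\max_{|z|=r,\,|u|=r'}|G(z,u)|.
\]
The integrand in Cauchy's formula for $c_t$ is a power product on $\T^2$ with supremum $H(r,r')$. So Lemma~\ref{radii} and Proposition~\ref{power} give $c_t$ with error at most $2^{-b}\inf H$ in polynomial time. By Lemma~\ref{capacity}(i) and Newton's inequality, it suffices to show that $P$ has only real roots and that
\begin{equation}\label{twovar}
\inf H=O(n^3)\capa_t(P).
\end{equation}

The roots of $G(z,\cdot)$ are among $-1$ and $-1/z$, so they lie in a sector of angle $|\arg z|$. If $z$ is not real, then $G(z,\cdot)$ has degree $n-2k\geq l$ and a nonzero constant term. Hence $\capa_l(G(z,\cdot))>0$, and $P(z)\neq0$ by Lemma~\ref{capacity}(ii).

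To prove (\ref{twovar}), fix $r$. For $c\in[-1,1]$ and $y\in\R$, put
\[
z_c:=r\bigl(c+\ii\sqrt{1-c^2}\bigr),\qquad E(c,y):=e^{-ly}\max_{|u|=e^y}|G(z_c,u)|.
\]
The function $E$ is continuous, and it is log-concave in $c$ for the following reason. Let $c,c',c''$ be the real inner products of the planar unit vectors $1$, $z_c/r$ and $\overline u/|u|$. Then
\begin{align*}
|z_c-1|^2&=1+r^2-2rc,\\
|1+u|^2&=1+e^{2y}+2e^yc',\\
|1+z_cu|^2&=1+r^2e^{2y}+2re^yc''.
\end{align*}
Thus $|G|$ extends to a log-concave function on the convex set of all Gram matrices of three unit vectors in $\R^3$. This function is nondecreasing in $c'$, and $c'$ can be increased until the Gram matrix is singular. So for fixed $c$ the maximum is attained by planar vectors, and it equals $e^{ly}E(c,y)$. Maximizing over some of the variables preserves log-concavity.

By Hadamard's three circles theorem, $E$ is log-convex in $y$. Let $\epsilon:=1/(2n)$ and $C:=[-\cos\epsilon,1]$. Sion's minimax theorem \cite{Sion} applies to any continuous function on $C\times\R$ that is quasiconcave in the first variable and quasiconvex in the second. Together with Lemma~\ref{capacity}(ii), it gives
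\[
\inf_y\max_{c\in C}E(c,y)=\max_{c\in C}\capa_l(G(z_c,\cdot))\leq52n(n+1)^2\max_{|z|=r}|P(z)|.
\]
Finally, $G$ has real coefficients and degree at most $n$ in $z$. By Bernstein's inequality, rotating $z$ by an angle at most $\epsilon$ changes $G$ by at most half its maximum modulus on the torus. So $H(r,e^y)\leq2r^{-t}\max_{c\in C}E(c,y)$. Taking the infimum over $y$ and then over $r$ proves (\ref{twovar}).
\end{proof}

\subsection*{Terwilliger algebra of the nonbinary Hamming scheme}
For $q\geq3$, let $\B$ consist of the $q\times q$ matrices invariant under all permutations of the symbols that fix one given symbol. Here $s=5$ for every $q$. The block diagonalization of $\B$ in \cite{Gijswijt} has entries $0$, $\pm1$, $q-2$ and $\sqrt{q-1}$. So Theorem~\ref{main} and Proposition~\ref{compare} apply, with running time polynomial in $\log n$, $\log q$ and $b$.

By \cite{GST,Gijswijt}, each nonzero entry is the product of a power of $\sqrt{q-1}$, a Krawtchouk value for $q-1$ symbols, and an entry for the binary Terwilliger algebra. So the sharper bounds of Theorems~\ref{kraw} and~\ref{terw} apply to its factors. We do not know whether, for general $\B$, the scale $M_\lambda(\nu)$ can be replaced by the size of a bounded number of neighbouring entries.

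\end{document}
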